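# A corrector-predictor interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems with complexity governed by the pieces of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a corrector-predictor interior-point algorithm (IPA) for $P_*(\kappa)$-weighted linear complementarity problems whose iteration bound adapts to the instance. The weights are nonnegative, and $\kappa$ and a strictly feasible point are given. Suppose that some curve of $T$ polynomial arcs of bounded degree leads from this point to an approximate solution, inside a neighborhood of the central path whose width is polynomial in the dimension $n$. Suppose also that the positive weights occupy $m$ scales. Without knowing the curve, the algorithm needs $T+m$ matrix inversions, up to a factor logarithmic in $n(1+\kappa)$ and doubly logarithmic in the relative accuracy. Each inversion comes with $O(1)$ matrix products and $\widetilde O((1+\kappa)^{10}n^2)$ further expected operations. A deterministic variant uses $O(\sqrt{(1+\kappa)n})$ times as many higher-order Newton iterations instead. All bounds are in exact real arithmetic.

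## 1 Introduction and Motivation

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and weights $\omega\ge0$, the Weighted Linear Complementarity Problem (WLCP) asks for $x,s$ with

$$xs=\omega,\qquad s=Mx+q,\qquad x,s\ge0. \tag{1}$$

Operations on vectors are componentwise, and $e$ is the all-ones vector. The case $\omega=0$ is the Linear Complementarity Problem (LCP). Put $k=1+4\kappa$. We assume that $M$ is a $P_*(\kappa)$-matrix [11], and use this property in the equivalent form

$$u\,(Mu)=\alpha-\beta,\quad \alpha,\beta\ge0\quad\Longrightarrow\quad e^T\beta\le k\,e^T\alpha. \tag{2}$$

Potra [14] gave an IPA for (1) with complexity proportional to $1+\kappa$. For $\omega>0$ and a start with $x_0s_0\ge\omega$, Chi, Yang and Chen [5, Theorem 1] state the iteration bound

$$O\left((2+\kappa')\sqrt n\,\log\frac{\frac{1}{9(2+\kappa')}\max x_0s_0+\|x_0s_0-\omega\|}{\varepsilon}\right),\qquad 1+4\kappa'=k\,\frac{\max x_0s_0}{\min\omega}.$$

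For LCPs, Ma, Végh and Vladu [12] recently reduced the cost of halving the gap to $O(\min\{k\sqrt n,\sqrt k\,n^{9/8}\})$ iterations. These bounds charge for every digit of accuracy, however simple the central path is.

For Linear Optimization (LO), Allamigeon, Dadush, Loho, Natura and Végh [2] proved a bound of a different kind. If a polygon with $T$ segments traverses a wide neighborhood of the central path, their IPA needs $O(n^{1.5}T\log n)$ iterations. Trust-region steps [6] lower this overhead, but for wide neighborhoods it remains a power of $n$.

We prove such a comparison for all $P_*(\kappa)$-WLCPs, with or without strict complementarity, and we allow curved arcs. In the randomized variant no power of $n$ remains in the overhead. In Table 1, $\Lambda$ is the usual logarithmic accuracy factor, the neighborhood has polynomial width, and the arcs have bounded degree.

| Reference | Problem | Matrix factorizations |
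|---|---|---|
| [5] | WLCP, $x_0s_0\ge\omega>0$ | $O((2+\kappa')\sqrt n\,\Lambda)$ |
| [12] | LCP | $O(\min\{k\sqrt n,\sqrt k\,n^{9/8}\}\Lambda)$ |
| [2] | LO | $O(n^{1.5}T\log n)$ |
| Theorem 2, deterministic | WLCP | $O(\sqrt{kn}\,(T+m)\log(2nk)\log(2+\Lambda))$ |
| Theorem 2, randomized | WLCP | $O((T+m)\log(2nk)\log(2+\Lambda))$ |

Table 1: Iteration bounds. The last row needs $\widetilde O(k^{10}n^2)$ additional operations per factorization.

Our predictor extrapolates the *logarithms* of the last two iterates. The resulting guess is generally infeasible and may be wrong by polynomial factors. It nevertheless determines a box in which a feasible point can be found by solving a well-conditioned auxiliary problem. The logarithmic viewpoint comes from the tropical central path [1] and the polarization argument of [2].

The corrector adapts several known tools to weights:

- Its deterministic version combines target following [10] with higher-order steps [15].
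- Its randomized version uses the constraints $xs\ge\ell^2$ of [13], conditional gradient steps [7], an averaging construction in the spirit of [3], and the sampling method of [4], which builds on [8].

Matrix multiplication time for LO was obtained recently in [16]. We do not use that result.

We count real arithmetic operations, comparisons, square roots and uniform random samples.

## 2 The Central Path of $P_*(\kappa)$-WLCP

### 2.1 Neighborhoods

Write $z=(x,s)$ and $p=xs$, and similarly $p'=x's'$. Let $\mathcal F$ and $\mathcal F^0$ be the sets of nonnegative and of positive solutions of $s=Mx+q$. A point $z_0\in\mathcal F^0$ is given.

We use two standard facts [11, 14]. Every $p>0$ is the product vector of exactly one $z\in\mathcal F^0$. The Newton matrix $\operatorname{diag}(s)+\operatorname{diag}(x)M$ is nonsingular on $\mathcal F^0$.

Let $z(\mu)$ be the point with products $\omega+\mu e$. For $\gamma\ge1$ define

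$$\mathcal N(\mu,\gamma)=\{z\in\mathcal F^0:\ p\ge(\mu/\gamma)e,\ \|\sqrt p-\sqrt\omega\|_\infty^2\le\gamma\mu\},$$

$$\mathcal N(\gamma)=\{z\in\mathcal F^0:\ \|\sqrt p-\sqrt\omega\|_\infty^2\le\gamma\min p\}.$$

Then $z(\mu)\in\mathcal N(\mu,1)$. For $\omega=0$, the usual wide neighborhood $p\ge\theta(e^Tp/n)e$ lies in $\mathcal N(n/\theta)$. If $p_0\ge\omega$, the central path of [5] lies in $\mathcal N(\max p_0/\min p_0)$.

An *$\varepsilon$-solution* is a point of $\mathcal F^0$ with $\|\sqrt p-\sqrt\omega\|\le\varepsilon$. It satisfies $\|xs-\omega\|\le\varepsilon(\varepsilon+2\sqrt{\max\omega})$, so the stopping rule of [5] is covered by adjusting $\varepsilon$.

**Lemma 1**

*(a) For $z,z'\in\mathcal F$, the vector $g=xs'+x's-2\sqrt{pp'}\ge0$ satisfies $e^Tg\le k\|\sqrt p-\sqrt{p'}\|^2$.*

*(b) If $z,z'\in\mathcal N(\mu,\gamma)$, then $z\le10kn\gamma^2z'$.*

*(c) If $\mu'\le\mu$ and $\omega_i\ge kn\mu$, then $x_i$ and $s_i$ change by a factor of at most $5$ between $z(\mu)$ and $z(\mu')$.*

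*Proof.* Apply (2) to $(x-x')(s-s')=(\sqrt p-\sqrt{p'})^2-g$ to get (a). Both $x_i/x_i'$ and $s_i/s_i'$ are at most $(g_i+2\sqrt{p_ip_i'})/p_i'$. For (b), use $g_i\le4kn\gamma\mu$ and $\sqrt{p_i}\le(1+2\gamma)\sqrt{p_i'}$. For (c), use $g_i\le kn\mu\le\omega_i$ and $p_i,p_i'\in[\omega_i,2\omega_i]$. □

### 2.2 Pieces of the central path

Fix a parameter $K\ge100kn$ and set

$$\mu_0=\max\{\min p_0,\ \|\sqrt{p_0}-\sqrt\omega\|_\infty^2\},\qquad \gamma_0=\frac{\mu_0}{\min p_0},\qquad \mu_t=\mu_0K^{-t}.$$

Let $L$ be the least positive integer with $nK\mu_L\le\varepsilon^2$. Let $m$ be the least number of intervals $[\beta,K\beta]$ that cover the positive weights. Thus $m\le n$, and $m=0$ for an LCP.

**Definition 1** An interval $[a,b]\subseteq[0,L]$ with integer ends is *regular* if $b-a=1$, or if both of the following hold.

- (R1) No weight lies in $(\mu_b,K^4\mu_a)$.
- (R2) On $[a,b]$, each component of $\log z(\mu_t)$ is within $\log K$ of an affine function of $t$.

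Let $N$ be the least number of regular intervals into which $[0,L]$ can be divided. Clearly $N\le L$.

## 3 Corrector-Predictor Algorithm

### 3.1 The corrector and predictor steps

For $v\ge0$ and $\mu>0$, let

$$\mathcal W(v,\mu)=\{z\in\mathcal F^0:\ p\ge v+\mu e,\ e^T(p-v)\le3n\mu\}.$$

A *pass* takes a point of $\mathcal W(v,\mu)$ to a point of $\mathcal W(v_+,\mu_+)$, where

$$v_+\ge0,\qquad \|v_+-v\|_\infty\le\mu,\qquad \mu/2\le\mu_+\le2\mu.$$

A corrector step is a sequence of passes.

A predictor *trial* of length $\Delta$ starts from $z\in\mathcal N(\mu,K)$ with $\mu=\mu_t$, and aims at $\mu'=\mu_{t+\Delta}$. Let $z^-$ be the preceding iterate and $\Delta^-$ the length of the preceding step. The guess is

$$d=(d^x,d^s)=\begin{cases}z,&\Delta=1,\\ z\,(z/z^-)^{\Delta/\Delta^-},&\Delta>1.\end{cases}$$

Call an index $i$ *frozen* if $\omega_i\ge K^4\mu^2/\mu'$, and *active* otherwise. The linear forms

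$$\sigma_i(z')=\frac{s_ix_i'+x_is_i'}{2\sqrt{p_i}},\qquad \tau_i(z')=\frac{s_ix_i'-x_is_i'}{2\sqrt{p_i}}$$

satisfy $\sigma_i^2-\tau_i^2=p_i'$. The trial looks for $z'$ with $s'=Mx'+q$ in the box

$$\begin{aligned}&K^{-22}\le x_i'/d^x_i\le K^{22},\quad K^{-22}\le s_i'/d^s_i\le K^{22}&&(i\text{ active}),\\ &|\sigma_i(z')-\sqrt{\omega_i}|\le\sqrt{\mu'},\quad |\tau_i(z')|\le K\sqrt\mu&&(i\text{ frozen}).\end{aligned} \tag{3}$$

Divide each of the $4n$ slacks in (3) by the width of its interval. On $s'=Mx'+q$ these normalized slacks range over an affine subspace of $\mathbb R^{4n}$. We search it by Lemma 4 below, with $R=K^{44}$.

The trial is *accepted* if $t+\Delta\le L$, a point $z'$ in the box is found, and all active $i$ satisfy

$$\omega_i\le K^6\mu',\qquad K^{-100}\mu'\le p_i'\le K^{100}\mu'. \tag{4}$$

### 3.2 The algorithm

> **Algorithm 1**
>
> **Input:** $z_0\in\mathcal F^0$, $\kappa$, $\varepsilon>0$, $K\ge100kn$.
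>
> Correct $z_0$ to a point $z\in\mathcal W(p_0,\mu_0)$. Set $t:=0$ and $\Delta:=1$.
>
> **While** $t<L$:
>
> 1. (Predictor) Make a trial of length $\Delta$. While it is rejected, halve $\Delta$ and try again.
> 2. (Corrector) Put $v_i=\omega_i$ for active $i$ and $v_i=p_i'$ for frozen $i$. Correct $z'$ to a point $z_+\in\mathcal W(v,\mu')$.
> 3. Set $z^-:=z$, $z:=z_+$, $\Delta^-:=\Delta$, $t:=t+\Delta$, $\Delta:=2\Delta$.

All lengths are powers of two and $\Delta\le2\Delta^-$. The guesses therefore require only squarings and square roots.

## 4 Analysis of the algorithm

### 4.1 The analysis of the corrector step

A *Newton iteration of order $J$* factorizes one Newton matrix and solves $J$ systems with it.

**Lemma 2** *Let $z\in\mathcal F^0$, $p\ge e/2$ and $\|(\bar p-p)/\sqrt p\|\le1/(80\sqrt k)$. One Newton iteration of order $J$ gives $z_+\in\mathcal F^0$ with $\|p_+-\bar p\|_1\le2^{-J}$.*

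*Proof.* Put $r=8(\bar p-p)$, so that $|r_i/p_i|<0.15$. For complex $|\zeta|\le1$, consider complex solutions of

$$\tilde x\tilde s=p+\zeta r,\qquad \tilde s=M\tilde x+q,\qquad \operatorname{Re}\tilde x,\ \operatorname{Re}\tilde s\ge0.$$

Let $a=\arg\tilde x$ and $b=\arg\tilde s$. Then $a+b=\arg(p+\zeta r)$, so $|a+b|\le1.01|r/p|$. Also $\operatorname{Im}\tilde s=M\operatorname{Im}\tilde x$ and

$$\operatorname{Im}\tilde x\,\operatorname{Im}\tilde s=|p+\zeta r|\left(\sin^2\tfrac{a+b}2-\sin^2\tfrac{a-b}2\right).$$

By (2) and $|\sin\theta|\ge2|\theta|/\pi$ on $[-\pi/2,\pi/2]$,

$$\left\|\sqrt p\,\tfrac{a-b}2\right\|\le\frac\pi2\sqrt{\frac{1.15\,k}{0.85}}\left\|\sqrt p\,\tfrac{a+b}2\right\|\le0.093.$$

Hence $\|\sqrt p\,a\|,\|\sqrt p\,b\|\le0.15$, and all arguments are at most $0.22$ in absolute value. The real part of $(\tilde x,\tilde s)$ lies in $\mathcal F^0$ and has products at most $2p$. By Lemma 1(a), the solutions are uniformly bounded.

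For large $R$, no solution therefore lies on the boundary of $\{\operatorname{Re}\tilde x>0,\ \operatorname{Re}\tilde s>0,\ \|\tilde x\|<R\}$. By Rouché's theorem in several variables, the number of solutions in this domain, counted with multiplicity, does not depend on $\zeta$. At $\zeta=0$ the estimate above forces $a=b=0$, so the only solution is $z$, and it is simple. Thus there is one simple solution for every $\zeta$, and it is holomorphic in $\zeta$.

The function $f=\sqrt p\log(\tilde x/x)$ vanishes at $0$ and has $\|\operatorname{Im}f\|\le0.15$. Its Taylor coefficients therefore have norm at most $0.3$. For $|\zeta|\le1/2$ this gives $\|f\|\le0.3$ and $\|\sqrt p(\tilde x/x-e)\|\le0.4$. By Cauchy's estimate, the Taylor coefficients of $\tilde x$ satisfy $\|\sqrt p\,x^{(j)}/x\|\le0.4\cdot2^j$ for $j\ge1$. The same holds for $\tilde s$.

Evaluate the Taylor polynomials of degree $J$ at $\zeta=1/8$. Each coordinate changes by less than $20\%$, so the result lies in $\mathcal F^0$. Its residual has $\ell_1$-norm at most $0.16\sum_{l>J}l\,4^{-l}\le2^{-J}$.

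Finally, $x^{(j)}$ solves the Newton system with right-hand side $r$ if $j=1$, and $-\sum_{0<l<j}x^{(l)}s^{(j-l)}$ otherwise. □

**Proposition 1** *A pass can be carried out in either of two ways:*

*(a) by $O(\sqrt{kn})$ Newton iterations of order $O(\log2k)$;*

*(b) by $O(1)$ inversions and products of matrices of order $O(n)$, and $O(k^{10}n^2\log^72n)$ further expected operations. The output is always correct.*

*Proof.* Rescale so that $\mu=1$, and put $w=v_++2\mu_+e\ge e$. It suffices to find $z_+\in\mathcal F$ with

$$p_+\ge w-e/2,\qquad e^T(p_+-w)\le n/2. \tag{5}$$

We have $\|\sqrt p-\sqrt w\|^2\le\|p-w\|_1\le8n$. Move a vector $\ell\ge e$ along the segment from $\sqrt p$ to $\sqrt w$, in steps of length at most $\eta=1/(500\sqrt k)$.

Suppose the current products satisfy $\|p-\ell^2\|_1\le\eta$. Then the next vector $\ell_+$ has $\|\ell_+-\sqrt p\|\le2\eta$, so $\|(\ell_+^2-p)/\sqrt p\|\le6\eta\le1/(80\sqrt k)$. Lemma 2 with $2^{-J}\le\eta$ restores the invariant. This proves (a).

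Part (b) is proved in the Appendix. □

**Lemma 3** *Let $z\in\mathcal F^0$, $v\ge0$ and $R\ge1$, with $p\ge(\mu/R)e$ and $\|p-v\|_\infty\le R\mu$. Then $O(\log2R)$ passes lead from $z$ to $\mathcal W(v,\mu)$.*

*Proof.* We have $z\in\mathcal W(p-(\mu/R)e,\mu/R)$. Raise the second parameter to $2R\mu$, replace the first by $v$ in one pass, and lower the second to $\mu$. □

### 4.2 The analysis of the predictor step

**Lemma 4** *Let $\mathcal A\subseteq\mathbb R^\nu$ be an affine subspace and $R\ge1$. One orthogonal projection and $O(\log2\nu R)$ passes on a monotone LCP of order $\nu+1$ either find a nonnegative point of $\mathcal A$ or report failure. They succeed if $\mathcal A$ meets $[1/R,1]^\nu$.*

*Proof.* Write $\mathcal A=\{\xi+e/R:\Pi\xi=b\}$, where $\Pi$ is an orthogonal projector. Under the last hypothesis, $b=\Pi\xi^*$ for some $\xi^*\in[0,1]^\nu$. We may therefore report failure if $\|b\|>\sqrt\nu$.

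Otherwise consider the monotone LCP in $(\xi,y)\in\mathbb R^\nu\times\mathbb R$ with slacks

$$\Pi\xi-b+ye\qquad\text{and}\qquad 2\nu-e^T\xi.$$

The point $(e,3\sqrt\nu)$ is strictly feasible, with products in $[1,5\nu^{3/2}]$. Lemma 3 with $v=0$ gives a feasible point whose gap $\xi^T(\Pi\xi-b)+2\nu y$ is at most $R^{-2}$.

If $\xi^*$ exists, then $(\xi^*)^T(\Pi\xi-b+ye)\ge0$. Hence

$$\|\Pi\xi-b\|^2=(\xi-\xi^*)^T(\Pi\xi-b)\le R^{-2}.$$

The point $\xi+e/R-(\Pi\xi-b)\in\mathcal A$ is then nonnegative. We return it if it is nonnegative and report failure otherwise. □

**Lemma 5** *After an accepted trial, the corrector takes $O(\log K)$ passes and returns a point of $\mathcal N(\mu',K)$.*

*Proof.* For frozen $i$, (3) gives $\sigma_i\ge\sqrt{\omega_i}/2>|\tau_i|$, so $x_i',s_i'>0$. Moreover,

$$0\le\sigma_i-\sqrt{p_i'}\le\tau_i^2/\sigma_i\le2K^2\mu/\sqrt{\omega_i}\le2\sqrt{\mu'}.$$

Thus $|\sqrt{p_i'}-\sqrt{\omega_i}|\le3\sqrt{\mu'}$ and $p_i'\ge\mu'$. With (4), Lemma 3 applies for $R=K^{100}$. Its output has $p_+\ge\mu'e$ and

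$$\|\sqrt{p_+}-\sqrt\omega\|_\infty\le\sqrt{3n\mu'}+3\sqrt{\mu'}\le\sqrt{K\mu'}.\qquad\square$$

**Lemma 6** *A trial with $\Delta=1$ is accepted. So is a trial for which $[t-\Delta^-,t+\Delta]$ lies in a regular interval $[a,b]$ and $\Delta\le t-a$.*

*Proof.* Let $z^*=z(\mu')$. We first show that $d$ is within a factor $K^{21}$ of $z^*$, and that active weights are at most $K^6\mu'$.

If $\Delta=1$, then $z^*\in\mathcal N(\mu,K)$, and Lemma 1(b) gives the factor $K^3$. The bound on the weights follows from the definition of an active index.

If $\Delta>1$, Lemma 1(b) and (R2) place $\log z$ and $\log z^-$ within $4\log K$ of the affine function in (R2). Since $\Delta/\Delta^-\le2$,

$$\|\log d-\log z^*\|_\infty\le(3\cdot4+2\cdot4+1)\log K.$$

Because $\Delta\le t-a$, every weight of size at least $K^4\mu_a$ is frozen. By (R1), the other weights are at most $\mu_b\le\mu'$.

Next let $i$ be frozen, so that $\sqrt{p_i}\ge\sqrt{\omega_i}/2$. Lemma 1(a) gives

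$$0\le2\sqrt{p_i}\left(\sigma_i(z^*)-\sqrt{p_i^*}\right)\le4knK\mu\le K^2\mu/25.$$

Consequently

$$\sigma_i(z^*)-\sqrt{p_i^*}\le\frac{K^2\mu}{25\sqrt{\omega_i}}\le\frac{\sqrt{\mu'}}{25}.$$

Also $0\le\sqrt{p_i^*}-\sqrt{\omega_i}\le\sqrt{\mu'}/25$. It follows that

$$|\sigma_i(z^*)-\sqrt{\omega_i}|\le\sqrt{\mu'}/2,\qquad \tau_i(z^*)^2=\sigma_i(z^*)^2-p_i^*\le3K^2\mu/25.$$

All normalized slacks of $z^*$ thus lie in $[K^{-44},1]$, and Lemma 4 finds a point $z'$ in the box. For active $i$, the product $p_i'$ is within a factor $K^{86}$ of $p_i^*\in[\mu',2K^6\mu']$. This proves (4). □

## 5 Iteration bound of the algorithm

**Theorem 1** *Let $M$ be a $P_*(\kappa)$-matrix, $\omega\ge0$, $z_0\in\mathcal F^0$ and $K\ge100kn$. Divide $[0,L]$ in any way into regular intervals, of lengths $L_1,L_2,\dots$. Algorithm 1 returns an $\varepsilon$-solution after*

$$S=O\Big(\log2\gamma_0+\log K\sum_j\log(2+L_j)\Big)$$

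*passes. In particular,*

$$S=O\big(\log2\gamma_0+N\log(2+L/N)\log K\big). \tag{6}$$

*The algorithm can be implemented in either of two ways:*

*(a) deterministically, with $O(\sqrt{kn}\,S)$ Newton iterations of order $O(\log2k)$ and $O(S)$ orthogonal projections;*

*(b) with $O(S)$ inversions and products of matrices of order $O(n)$, and $O(Sk^{10}n^2\log^72n)$ further expected operations.*

*Proof.* By Lemma 3, the initialization takes $O(\log2\gamma_0)$ passes, and it ends in $\mathcal N(\mu_0,K)$. By Lemmas 5 and 6, the algorithm reaches $\mathcal N(\mu_L,K)$, which consists of $\varepsilon$-solutions.

Each trial, with its corrector, costs $O(\log K)$ passes. Acceptance doubles $\Delta$, rejection halves it, and always $\Delta\ge1$. There are therefore no more rejections than acceptances, and it remains to count accepted steps.

Each division point is interior to at most one step. Consider the steps contained in one regular interval $[a,b]$, omitting the first of them. For such a step, either $\Delta=2\Delta^-$ or the trial of length $2\Delta$ was rejected. By Lemma 6, one of the following holds:

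$$\text{(i) }\Delta=2\Delta^-,\qquad\text{(ii) }2\Delta>t-a,\qquad\text{(iii) }2\Delta>b-t.$$

In cases (i) and (ii) we have $\Delta\ge\Delta^-$, since $t-a\ge\Delta^-$ and lengths are powers of two. After a step of type (iii), the remaining distance is less than that step. Hence all later steps in $[a,b]$ are of type (iii), and each at least halves $b-t$.

Before the first step of type (iii), the lengths do not decrease. Each step there doubles $\Delta$ or multiplies $t-a$ by at least $3/2$.

So $[a,b]$ contains $O(\log(2+b-a))$ steps. Concavity of the logarithm gives (6), and Proposition 1 gives (a) and (b). □

Since $N\le L$, the choice $K=100kn$ always gives $S=O(\log(2kn\gamma_0)+\log(2+\mu_0/\varepsilon^2))$. The adaptivity thus costs only an additive $\log(2kn)$ in the worst case. Under the hypotheses of [5], more is true.

**Corollary 1** *If $x_0s_0\ge\omega>0$ and $K=100kn$, then*

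$$S=O\big(\log(2n(1+\kappa'))+\log(2kn)\,\log\log(4+\mu_0/\varepsilon^2)\big).$$

*Proof.* Here $\gamma_0\le\mu_0/\min\omega\le(1+4\kappa')/k$. Use unit intervals until $K^4\mu_a\le\min\omega$. The remaining interval, if any, is regular by Lemma 1(c). □

We now compare the algorithm with an arbitrary curve in a wide neighborhood.

**Theorem 2** *There is an absolute constant $C$ with the following property. In Theorem 1, take $K=(2^{D+1}kn\gamma)^C$, where $\gamma,D\ge1$. Suppose that a continuous curve in $\mathcal N(\gamma)$ joins $z_0$ to an $\varepsilon$-solution and consists of $T\ge1$ polynomial arcs of degree at most $D$. Then $N=O(D^2T+m)$, and hence*

$$S=O\big((D^2T+m)\,(D+\log(2kn\gamma))\,\log(2+L)\big).$$

*Proof.* Put $\lambda=D+\log(2kn\gamma)$. Write $A\approx B$ when $|\log(A/B)|=O(\lambda)$, with a constant independent of $C$. Since $\gamma_0\le\gamma$, only the bound on $N$ needs proof.

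*Step 1: a level function.* Let $i_0$ index a smallest weight, and let $Q=p_{i_0}$ along the curve. If $p_j=\min p$, then

$$\sqrt Q\le\sqrt{\omega_j}+\sqrt{\gamma p_j}\le(1+2\sqrt\gamma)\sqrt{p_j}.$$

Thus $Q\approx\min p$. By Lemma 1(b), a point $z$ of the curve satisfies

$$z\approx z(\mu)\quad\text{whenever}\quad Q\approx\mu. \tag{7}$$

At the start $Q\approx\mu_0$, and at the end $Q\le4\max\{\omega_{i_0},\varepsilon^2\}$.

*Step 2: subdividing the arcs.* On one arc, $Q$ is a polynomial in the parameter $\theta$, with at most $2D$ complex roots $r_l$. Let $c$ be the nearest to $\theta$ of their real parts, and put $u=|\theta-c|$. Since $|\theta-r_l|\ge u$, the triangle inequality shows that $|\theta-r_l|$ is within a factor $2$ of $\max\{u,|c-r_l|\}$.

Cut the arc at the real parts, at the midpoints between consecutive real parts, and wherever $u=|c-r_l|$. This gives $O(D^2)$ closed subarcs. On each, the coordinates are polynomials in $u$, and $Q\approx Au^j$ for some $A>0$ and $0\le j\le2D$. A constant $Q$ counts as the case $j=0$.

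*Step 3: subdividing $[0,L]$.* The image of a subarc under $Q$ is an interval. Mark $t=L$, and mark every real $t$ for which $\mu_t$ is a positive weight or an end of such an image. Cut $[0,L]$ at all integers within distance $5$ of a mark. This creates $O(D^2T+m)$ intervals.

Let $[a,b]$ be one of them with $b-a\ge2$. It satisfies (R1), and $\mu_b\ge\varepsilon^2$ by the minimality of $L$. It suffices to show that $\log z(\mu_t)$ is within $O(\lambda)$ of an affine function on $[a,b]$.

Indices with $\omega_i\ge K^4\mu_a$ are covered by Lemma 1(c). So fix $i$ with $\omega_i\le\mu_b$. If $\mu_a\approx\mu_b$, Lemma 1(b) finishes the proof. This covers the case in which $(\mu_b,\mu_a)$ misses the range of $Q$, by the end values in Step 1.

Otherwise $[\mu_b,\mu_a]$ lies in the image of one subarc. Choose $u_a,u_b$ on it with $Q(u_a)=\mu_a$ and $Q(u_b)=\mu_b$. We may assume $j\ge1$ and $u_a\ge2u_b>0$, since otherwise $\mu_a\approx\mu_b$.

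Let $\log u(t)$ interpolate $\log u_a$ and $\log u_b$ affinely. Then $Q(u(t))\approx\mu_t$. By (7), the point of the curve at $u(t)$ is $\approx z(\mu_t)$. In particular, the polynomial $h=x_is_i$ satisfies

$$h(u)\approx Au^j\qquad\text{on }[u_b,u_a]. \tag{8}$$

*Step 4: both factors are nearly monomials.* For a polynomial $f=f_0\prod(u-r)$, put $\hat f(u)=|f_0|\prod\max\{u,|r|\}$. Then $\log\hat f$ is convex in $\log u$, and $|f|\le2^{\deg f}\hat f$.

Conversely, $\max_{[u_0,2u_0]}|f|\ge16^{-\deg f}\hat f(u_0)$. Indeed, a root with $|r|\ge4u_0$ contributes at least $|r|/2$ throughout this interval. By Chebyshev's bound for monic polynomials, the product of the other $l$ factors reaches $(u_0/4)^l$ somewhere on it.

Every point of $[u_b,u_a]$ lies in a subinterval of the form $[u_0,2u_0]$. So (8) gives $\hat x_i\hat s_i=\hat h\approx h\approx Au^j$. Since $x_i\le2^D\hat x_i$ and $s_i\le2^D\hat s_i$, it follows that $x_i\approx\hat x_i$ and $s_i\approx\hat s_i$.

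The convex functions $\log\hat x_i$ and $\log\hat s_i$ of $\log u$ lie below their chords. Their sum is within $O(\lambda)$ of its chord, so each is within $O(\lambda)$ of its own chord. As $\log u(t)$ is affine in $t$, (R2) follows for large $C$. □

## 6 Conclusion

Fix $\kappa$, $D$ and $m$, and let $\gamma$ be polynomial in $n$. Consider any method that follows polynomial arcs of degree at most $D$ in $\mathcal N(\gamma)$ and pays for one dense factorization per arc. By Theorem 2, it cannot beat the expected cost of the randomized Algorithm 1, on any instance, by more than a factor polylogarithmic in $n$ times $\log(2+L)$.

The result has limits. Unlike the bound of [2], ours keeps a doubly logarithmic dependence on the accuracy. The term $m$ can be as large as $n$. The factor $k^{10}$ confines the randomized variant to moderate handicaps, while the deterministic variant has no such restriction. The constants are not optimized, and we make no claim about practical performance.

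## References

1. Allamigeon X, Benchimol P, Gaubert S, Joswig M. Log-barrier interior point methods are not strongly polynomial. SIAM J Appl Algebra Geom. 2018;2:140-178.
2. Allamigeon X, Dadush D, Loho G, Natura B, Végh LA. Interior point methods are not worse than simplex. Proc. FOCS; 2022.
3. Asplund E. Averaged norms. Israel J Math. 1967;5:227-233.
4. Carmon Y, Jin Y, Sidford A, Tian K. Coordinate methods for matrix games. arXiv:2009.08447; 2020.
5. Chi X, Yang Y, Chen J-S. A novel corrector-predictor interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems based on an AET function. Optimization. 2026. doi: 10.1080/02331934.2026.2642344
6. Dadush D, Ma H, Natura B, Végh LA. Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. 2026.
7. Frank M, Wolfe P. An algorithm for quadratic programming. Naval Res Logist Q. 1956;3:95-110.
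8. Grigoriadis MD, Khachiyan LG. A sublinear-time randomized approximation algorithm for matrix games. Oper Res Lett. 1995;18:53-58.
9. Hazan E. Introduction to online convex optimization. Found Trends Optim. 2016;2:157-325.
10. Jansen B, Roos C, Terlaky T, Vial J-P. Primal-dual target-following algorithms for linear programming. Ann Oper Res. 1996;62:197-231.
11. Kojima M, Megiddo N, Noma T, Yoshise A. A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Berlin: Springer; 1991.
12. Ma H, Végh LA, Vladu A. Newton steps are faster for linear complementarity problems. arXiv:2611.07815; 2026.
13. Nesterov Y. Parabolic target space and primal-dual interior-point methods. Discrete Appl Math. 2008;156:2079-2100.
14. Potra FA. Sufficient weighted complementarity problems. Comput Optim Appl. 2016;64:467-488.
15. Stoer J, Wechs M, Mizuno S. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. Math Oper Res. 1998;23:832-862.
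16. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403; 2026.

## 7 Appendix

Let $\mathbb L=\{a\in\mathbb R^3:a_0\ge(a_1^2+a_2^2)^{1/2}\}$. For vectors made of blocks in $\mathbb R^3$, write $a\succeq0$ if every block lies in $\mathbb L$. Put $\operatorname{tr}a=\sum_ia_{i0}$.

### 7.1 A sampling lemma

The following lemma adapts the coordinate method of [4] to the cone $\mathbb L$.

**Lemma 7** *Let $A\in\mathbb R^{r\times3\nu}$ have rows and columns of norm at most $B$. Let $\|b\|\le BR$ and $0<\delta\le BR$. Suppose that $A\xi^*\le b$ for some $\xi^*\succeq0$ with $\operatorname{tr}\xi^*\le R$. Then a point $\xi\succeq0$ with $A\xi\le b+\delta e$ can be found in $O(r\nu+(BR/\delta)^2\log^2(2r\nu))$ expected operations.*

*Proof.* Scale to $B=R=1$. Add a zero block so that $\operatorname{tr}\xi^*=1$, and add the row $0\le0$. Put $\eta=\delta/210$. Replace by zero all entries of $A$ and $b$ smaller than $8\eta$ in absolute value. For $\xi\succeq0$ of trace one, this changes each entry of $A\xi-b$ by at most $32\eta$.

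For a row or column $c$, or for $c=b$, let $Z(c)$ equal $(\|c\|^2/c_j)e_j$ with probability $c_j^2/\|c\|^2$, and put $Z(0)=0$. Then

$$\mathbb EZ(c)=c,\qquad \mathbb EZ(c)_j^2\le1,\qquad \|Z(c)\|_\infty\le1/(8\eta).$$

Maintain probability vectors $y$ on the rows and $\pi$ on the blocks, both initially uniform. Maintain also points $u_i$ of the unit disc, initially zero. Let $\xi$ have blocks $\pi_i(1,u_i)$.

In each round, draw $i\sim\pi$ and $j\sim y$. With $A^{i0},A^{i1},A^{i2}$ the columns of block $i$, set

$$G=Z(A^{i0})+u_{i1}Z(A^{i1})+u_{i2}Z(A^{i2})-Z(b),\qquad F=Z(\text{row }j),\qquad c_l=F_l^T(1,u_l).$$

Multiply $y$ by $e+\eta G$ and $\pi$ by $e-\eta c$, and normalize. Replace each $u_l$ by the projection of $u_l-\eta(F_{l1},F_{l2})$ on the disc.

Conditionally on the past, $\mathbb EG=A\xi-b$, $\mathbb EG_j^2\le16$, $\mathbb EF=A^Ty$ and $\mathbb E\|F_l\|^2\le3$. Also $|\eta G_j|\le1/2$ and $|c_l|\le\|F_l\|\le1/(8\eta)$. The sums below run over $Y$ rounds.

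We have $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$. Hence, for each $j$,

$$W_j=\exp\Big(\eta\sum(A\xi-b)_j-32\eta^2Y\Big)\Big/\prod(1+\eta G_j)$$

has expectation at most one. Thus $\mathbb E\log\sum_jW_j\le\log r$. Since $\prod(1+\eta G_j)\le r\exp(\eta\sum y^TG)$,

$$\mathbb E\max_j\sum(A\xi-b)_j\le\mathbb E\sum y^T(A\xi-b)+32\eta Y+\frac{2\log r}{\eta}.$$

Write the blocks of $\xi^*$ as $\pi_l^*(1,u_l^*)$. For each $l$, the standard regret bounds for multiplicative weights and projected gradient steps [9] give

$$\sum\pi^Tc\le\sum c_l+\eta\sum c_l^2+\frac{\log\nu}\eta,\qquad \sum c_l\le\sum F_l^T(1,u_l^*)+\frac1{2\eta}+\frac\eta2\sum\|F_l\|^2.$$

Average over $l$ with weights $\pi^*_l$ and take expectations. This yields

$$\mathbb E\sum y^T(A\xi-b)\le32\eta Y+4.5\eta Y+\frac{1+\log\nu}{\eta}.$$

Take $Y=\lceil(2\log r+\log\nu+1)/\eta^2\rceil$. For the original data, the average of the points $\xi$ has expected maximum violation at most $102\eta<\delta/2$. It succeeds with probability at least $1/2$. We test it and repeat if necessary.

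Preprocessing and testing cost $O(r\nu)$. A round changes $O(1)$ unnormalized weights, so binary trees support it in $O(\log(2r\nu))$ operations. To form the average, keep the running sum of the reciprocal normalizing constants of $\pi$, and add a block's contribution only when that block changes. □

### 7.2 A convex set on which the gap is small

Use the normalization in the proof of Proposition 1. Let $\bar z$ be the input of the pass, and put $\ell=\sqrt{\min(v,v_+)}$. Then

$$\bar p-\ell^2\ge e,\qquad e^T(\bar p-\ell^2)\le4n,\qquad 0\le w-\ell^2\le5e.$$

On $\mathbb R^{3n}$ put $[a,b]=a^TEb$, where $E$ has diagonal blocks $\operatorname{diag}(1,-1,-1)$. By Gram-Schmidt for this form, choose a block diagonal linear map $\Phi$ with two properties:

- It carries the form $x_is_i-y_i^2$ to block $i$ of $[\cdot,\cdot]$.
- The vector $o=\Phi(\bar z,\ell)$ has blocks $((\bar p_i-\ell_i^2)^{1/2},0,0)$.

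Then $\Phi(z,y)\succeq0$ means $z\ge0$ and $xs\ge y^2$. Also $[o,o]\le4n$. For $a,a'\succeq0$, every block contributes nonnegatively to $[a,a']$, and $\operatorname{tr}a\le[o,a]$.

Let $V=\{\Phi(u,Mu,0):u\in\mathbb R^n\}$, and let $V'$ be its orthogonal complement for $[\cdot,\cdot]$. A solution $z$ of $s=Mx+q$ corresponds to $h=\Phi(z-\bar z,0)\in V$. By (2),

$$2[a,a']\le k([a,a]+[a',a'])\qquad\text{for }a,a'\in o+V,\quad a,a'\succeq0. \tag{9}$$

Call $h\in V$ *good* if $a=o+h\succeq0$ and $[a,a]\le9n$. Put

$$\rho=7kn,\qquad \Omega=\{g:\ o+g\succeq0,\ [o,g]\le\rho\}.$$

By (9), a good $h$ satisfies $[o,o+h]\le\rho$, and so lies in $\Omega$. Define

$$C_0=V\cap\Omega,\qquad U_0=V'-\Omega,\qquad R_0=5\rho,\qquad t_j=4\sqrt{kR_j},$$

$$C_{j+1}=C_j\cap t_jU_j,\qquad U_{j+1}=U_j+C_j/t_j,\qquad R_{j+1}=3\cdot2^jt_j.$$

These sets are closed and convex and contain $0$, and each $C_j$ is compact. Let $J=\lceil\log_2\log_24n\rceil$ and $H=2^J=O(\log2n)$.

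**Lemma 8** *The set $C_J$ contains every good point, and $[h,h]\le288H^2k\rho$ on $C_J$.*

*Proof.* First,

$$[h,b]\le3\cdot2^j\rho\qquad(h\in C_j,\ b\in U_j). \tag{10}$$

For $j=0$ this follows from $[o+h,o+g]\ge0$ for $h,g\in\Omega$. The induction step uses $[h,b+h'/t_j]=[h,b]+[h',h/t_j]$.

Hence $[h,h]\le R_j\rho$ on $C_j$ for $j\ge1$. For $j=0$ we have directly $[h,h]\le(\operatorname{tr}(o+h))^2+4n\le5\rho^2$.

Next put $X^\circ=\{b:[a,b]\le\rho\text{ for all }a\in X\}$. We claim that $U_j^\circ\subseteq C_j$. By the bipolar theorem, this is equivalent to $C_j^\circ\subseteq U_j$.

Test $b\in\Omega^\circ$ against $-o$, and against $\rho c/[o,c]$ for nonzero $c\succeq0$. This gives $-[o,b]\le\rho$ and $o-b\succeq0$. So $\Omega^\circ\subseteq-\Omega$, which proves the claim for $j=0$. The induction step is

$$U_{j+1}^\circ\subseteq U_j^\circ\cap t_jC_j^\circ\subseteq C_{j+1}.$$

Now let $h$ be good and $h'\in C_j$. Apply (9) to $o+h$ and $o+\theta h'$, where $\theta=(kR_j)^{-1/2}$. Using $[o,h']\ge-4n$ and $R_j\ge k$, we obtain

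$$[h,h']\le4n+\frac{k}{2\theta}\left(13n+2\theta\rho+\theta^2R_j\rho\right)\le t_j\rho.$$

Thus $h\in t_jC_j^\circ\subseteq t_jU_j$ for every $j$, and so $h\in C_J$.

Finally, $y_j=R_j/(144\cdot4^jk)$ satisfies $y_0\le n$ and $y_{j+1}=\sqrt{y_j}/4$. Hence $y_J\le2$, that is, $R_J\le288H^2k$. □

Unfolding the recursion gives an explicit description of $C_J$. There are a set $I\subseteq\{1,\dots,H\}$ containing $1$ and constants $|c_{il}|\le1$ such that $g_1\in C_J$ exactly when some $g_2,\dots,g_H$ satisfy

$$g_i\in\Omega\ \ (\text{all }i),\qquad g_i\in V\ \ (i\in I),\qquad g_i+\sum_{l\in I}c_{il}g_l\in V'\ \ (i\notin I). \tag{11}$$

To see this, describe $b\in U_j$ simultaneously by a system of the same kind, with extra terms $c_{i0}b$ in its $V'$-conditions. Each induction step joins the two systems and substitutes $h/t_j$ or $b-h'/t_j$ for $b$. The coefficients stay at most one because $t_j\ge1$.

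### 7.3 A Proof of Proposition 1(b)

*Proof.* Compute the Euclidean projector $P$ onto $V$, and the product $PEP$. These are the only matrix inversions and products. Note that $g\in V'$ exactly when $PEg=0$.

Put $f=\Phi(0,0,\sqrt w-\ell)$ and $\Gamma=e^T(p-w)$. We maintain $h\in V$ and $\theta\in[0,1]$ such that

$$o+h+\theta f\succeq0,\qquad \Gamma\le4n,$$

starting from $(h,\theta)=(0,0)$. The first condition says that $z\in\mathcal F$ and $\sqrt p\ge\ell+\theta(\sqrt w-\ell)$. With $a=o+h$ we have $[a,a]\le\Gamma+5n$, so $h$ is good.

*A descent point exists.* Let $z^*\in\mathcal F^0$ have $\sqrt{p^*}=(1-1/k)\sqrt p+\sqrt w/k$. Let $h^*$ be the corresponding vector of $V$, and put $\theta^*=\theta+(1-\theta)/k$. Then $o+h^*+\theta^*f\succeq0$. With $\chi=\frac{k-1}{k^2}\|\sqrt p-\sqrt w\|^2$,

$$\Gamma^*=(1-1/k)\Gamma-\chi,\qquad -(x^*-x)^T(s^*-s)\le\chi,$$

where the inequality follows from Lemma 1(a). Hence $h^*$ is good, and

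$$[a,h^*]\le\beta:=[a,h]-\Gamma/(2k).$$

*Finding an approximate descent point.* Take as unknowns the vectors $o+g_i\succeq0$ for $i\le H$, and one more vector $\hat a\succeq0$. Impose

$$(\mathrm{Id}-P)g_i=0\ \ (i\in I),\qquad PE\Big(g_i+\sum_{l\in I}c_{il}Pg_l\Big)=0\ \ (i\notin I),$$

$$[o,g_i]/\rho\le1,\qquad \hat a=o+g_1+\theta^*f,\qquad [a,g_1]/\rho\le\beta/\rho.$$

By Lemma 8 and (11), this system has a solution with $g_1=h^*$. Its total trace is $O(H\rho)$, because $[o,f]_i=-\ell_i(\sqrt{w_i}-\ell_i)\le0$ gives $\operatorname{tr}f\le0$.

The rows and columns have norm $O(\sqrt H)$, since $\|a\|\le\sqrt2\,\rho$. The right-hand sides of the inequalities are $O(1)$, and those of the equations are images of a solution. So Lemma 7 applies with $B=O(\sqrt H)$, $R=O(H\rho)$ and $\delta=1/(2000k^2)$. Its cost is $O(H^3k^6n^2\log^22n)$.

*Repairing the errors.* For $i\in I$, put $\tilde g_i=Pg_i$. For $i\notin I$, put $\tilde g_i=g_i-Er_i$, where $r_i=Pr_i$ is the residual of the $i$th equation. The subspace conditions in (11) now hold exactly.

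If $\|y\|_\infty\le\delta$, then $3\delta o\pm y\succeq0$, and so $y\in3\delta\Omega$. Therefore $\tilde g_1\in(1+3\delta)C_J$. Moreover,

$$(1+6\delta)o+\tilde g_1+\theta^*f\succeq0,\qquad [a,\tilde g_1]\le\beta+4\delta\rho.$$

Set $(\tilde h,\tilde\theta)=(\tilde g_1,\theta^*)/(1+6\delta)$. Using $[a,\tilde h]\ge-[a,o]\ge-\rho$, we get

$$\tilde h\in C_J,\qquad o+\tilde h+\tilde\theta f\succeq0,\qquad \tilde\theta\ge\theta^*-6\delta,\qquad [a,\tilde h]\le\beta+10\delta\rho.$$

*The update.* Move $(h,\theta)$ by the fraction $\alpha=1/(30000H^2k^3)$ toward $(\tilde h,\tilde\theta)$. By Lemma 8,

$$[\tilde h-h,\tilde h-h]\le[o+\tilde h,o+\tilde h]+[a,a]\le300H^2k\rho.$$

The new values therefore satisfy

$$\Gamma_+\le\Big(1-\frac\alpha k\Big)\Gamma+20\alpha\delta\rho+300\alpha^2H^2k\rho\le\Big(1-\frac\alpha k\Big)\Gamma+\frac\alpha k\cdot\frac n4,$$

$$1-\theta_+\le\Big(1-\frac\alpha k\Big)(1-\theta)+\frac\alpha k\cdot0.003.$$

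The invariants persist. After $\lceil4k/\alpha\rceil=O(H^2k^4)$ updates, $\Gamma\le n/2$ and $1-\theta\le1/20$. Then

$$p\ge w-2(1-\theta)\sqrt w\,(\sqrt w-\ell)\ge w-e/2,$$

so (5) holds. The updates cost $O(H^5k^{10}n^2\log^22n)=O(k^{10}n^2\log^72n)$ expected operations in total. □
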